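# Superpolynomial hardness of learning intersections of two halfspaces with polynomial thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that for all constants $c$ and $d$ it is NP-hard, under randomized reductions, to distinguish labeled points in $\mathbb R^n$ that are consistent with an intersection of two halfspaces from points on which no Boolean function of $n^c$ polynomial threshold functions of degree $d$ has accuracy above $\frac12+n^{-c}$. Hence, unless NP = RP, no polynomial time algorithm learns an intersection of two halfspaces by a threshold network, whatever its size and depth. Under quasi-polynomial reductions, $n^c$ can be replaced by $2^{(\log n)^{5/4}}$ and $d$ by a power of $\log n$. This settles both questions left open by Khot and Saket. The main tool is a gap amplification step that cubes the soundness error while only roughly squaring the dimension.

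## 1. Introduction

A halfspace is the set of points of $\mathbb R^n$ satisfying a linear inequality. In Valiant's PAC model [29], one halfspace can be learned in polynomial time by linear programming [9]. Whether an intersection of two halfspaces can be learned in polynomial time is among the oldest open problems in learning theory.

Quasi-polynomial algorithms are known for halfspaces with polynomial weights on the Boolean cube [17], and for data with inverse polynomial margin [18]. For the general problem, Alman, Patel and Servedio [2] recently obtained running time $2^{\tilde O(\sqrt n)}$, and Lu [20] improved this to $2^{O(\sqrt n)}$. Lu also showed how to find, in time $2^{O(n/\log n)}$, a rule made of a few linear and quadratic tests that has accuracy $\frac12+n^{-O(1)}$ on the sample. He asked whether such a rule can be found in polynomial time. By boosting [26], that would give a polynomial time learner.

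All these algorithms output hypotheses of the following kind. A *polynomial threshold function* (PTF) of degree $d$ is the indicator of $\{Q\ge0\}$ for a real polynomial $Q$ of degree at most $d$. An *$(\ell,d)$-network* is an arbitrary Boolean function of $\ell$ such PTFs. Examples are threshold circuits of any depth, forests of decision trees with linear or polynomial tests, and polynomial kernel classifiers. We show that, for constant $d$, no polynomial time learner can succeed with such hypotheses unless NP = RP.

### 1.1. Previous work

Blum and Rivest [8] proved NP-hardness when the hypothesis must itself be an intersection of two halfspaces. Alekhnovich et al. [1] allowed an intersection of any constant number. Our starting point is the following theorem of Khot and Saket.

**Theorem 1** ([16])**.** *Fix $\ell$ and $\varepsilon>0$. Unless NP = RP, no polynomial time algorithm, given points consistent with an intersection of two halfspaces, finds an $(\ell,1)$-network of accuracy $\frac12+\varepsilon$.*

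They posed two questions. The first is whether hardness persists for functions of low degree polynomials. Their own instances are separated by one quadratic. The second is whether $\varepsilon$ can be inverse polynomial in the dimension. This question comes from boosting, and to exclude boosting one needs hardness for *every* inverse polynomial.

Ghoshal and Saket [15] strengthened Theorem 1 to targets that are two-term DNF formulas, still with constant $\ell$ and $\varepsilon$ and with $d=1$. Hardness for PTF hypotheses is known for a halfspace with adversarial label noise [13, 7], but those instances are not perfectly classifiable.

Cryptographic assumptions give hardness for unrestricted hypotheses when the number of halfspaces grows with $n$ [19, 12, 28]. For two halfspaces these results give no superpolynomial bound. Lower bounds on threshold degree [21, 23, 27] and dimension complexity [10] exclude exact representation by one threshold over fixed features. They do not apply to networks, which can represent the target.

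### 1.2. Our results

We answer both questions together. The *margin* of a halfspace $\{\langle w,X\rangle\ge0\}$ at a point $X$ is $|\langle w,X\rangle|/(\|w\|\|X\|)$. Logarithms are to base 2.

**Theorem 2.** *For all integers $c,d\ge1$ there is a constant $C$ such that, given labeled points in $\mathbb Q^n$, it is NP-hard under randomized reductions to distinguish the following cases.*

- *YES: An intersection of two halfspaces classifies every point correctly, and both halfspaces have margin at least $n^{-C}$ at every point.*
- *NO: Every $(n^c,d)$-network classifies at most a $\frac12+n^{-c}$ fraction of the points correctly.*

Here $c$ is arbitrary, so the network may be far larger than the dimension. A larger reduction goes beyond all polynomials.

**Theorem 3.** *Put $\ell=2^{(\log n)^{5/4}}$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$, no randomized quasi-polynomial time algorithm distinguishes points consistent with an intersection of two halfspaces from points on which every $(\ell,(\log n)^{1/400})$-network has accuracy at most $\frac12+\frac1\ell$.*

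In the next statement $b$ is the bit length of an example. A learner outputs a network as a list of polynomials followed by a Boolean circuit. Its *advantage* is its accuracy minus $\frac12$.

**Corollary 4.** *Unless NP = RP, for no constant $d$ can intersections of two halfspaces be PAC-learned by networks of degree $d$ in time $\mathrm{poly}(n,b)$, even with advantage $1/\mathrm{poly}(n,b)$. Under the assumption of Theorem 3, the same holds for degree $(\log n)^{1/400}$, with time and inverse advantage $2^{O((\log nb)^{6/5})}$.*

The case $d=2$ of Theorem 2 also answers Lu's question negatively, unless NP = RP.

### 1.3. Informal description of the reduction

We take two ideas from [16]. The points come in oppositely labeled pairs, and the constraints of a Label Cover instance are enforced by folding. If every PTF separates at most an $\varepsilon$ fraction of the pairs, a network of $\ell$ PTFs has advantage at most $\ell\varepsilon/2$.

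In our reduction a point is a pair of low degree functions on the set of assignments, given by their coefficients. Evaluating the two functions at a satisfying assignment gives the two halfspaces. We randomly partition the assignments into *cells*, and prescribe the sign and size of each function on each cell. For a positive point both functions are positive on every cell. For a negative point, at least one is negative on every cell.

The first difficulty is that a polynomial can multiply the two functions. We therefore give the cells very different scales. A product of $i$ copies of the first function and $j$ copies of the second is then dominated by one kind of cell. On those cells we choose signs $(\sigma,\tau)\ne(1,1)$ with $\sigma^i\tau^j=1$, so the dominant term does not depend on the label. This use of scales and signs is in the spirit of the threshold degree lower bounds in [21, 23]. For it to work, a polynomial that sees some cells must also see cells of the dominant kind. Evaluation at a satisfying assignment sees only one cell, so this is where unsatisfiability is used.

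The second difficulty is that this argument must fail with probability below $n^{-c}$. Repeating a test raises the error and the dimension to the same power, which gains nothing. We instead define the cells by iterating Ambainis's function [3]
$$S(y_0,y_1,y_0',y_1')=\tfrac12\,(y_0y_0'+y_0y_1'+y_1y_0'-y_1y_1').$$
It maps $\{\pm1\}^4$ to $\{\pm1\}$ and has degree two, yet three inputs must be fixed to make it constant. This gap was exploited in query complexity in [24]. We prove a counterpart for the signed multilinear forms that arise from a hypothesis. After $h$ iterations the dimension is $N^{O(h2^h)}$ for fixed $d$, while the error is $N^{-\Omega(3^h)}$.

**Remark.** Non-Boolean inputs are necessary in Theorem 2, since on $\{0,1\}^n$ every function is an $(n,1)$-network. Also, $C$ grows with $c$ and $d$. The YES instances can be learned in time $n^{O(\log n)}$ by [18].

## 2. Preliminaries

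**Definition 1.** A *paired sample* is a multiset of pairs $(X^+,X^-)$ of points, labeled $+$ and $-$ respectively. A polynomial $Q$ *separates* a pair if exactly one of $Q(X^+)$ and $Q(X^-)$ is nonnegative.

A network can be correct on both points of a pair only if one of its polynomials separates that pair. So if each polynomial of degree at most $d$ separates at most an $\varepsilon$ fraction of the pairs, every $(\ell,d)$-network has accuracy at most
$$\tfrac12+\tfrac12\ell\varepsilon. \tag{1}$$

**Definition 2.** A *Label Cover* instance consists of a bipartite multigraph on $U\cup V$, a probability distribution on its edges, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling $z$ satisfies $e=(u,v)$ if $\pi_e(z_u)=z_v$. The *value* is the largest probability with which a labeling satisfies a random edge. The *size* $N$ bounds the description length, $|U|+|V|$ and $|\Sigma|$.

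**Theorem 5.** *Consider distinguishing Label Cover instances of value 1 from instances of value at most $\eta$.*

*(a) For every constant $a$, this is NP-hard with $\eta=(\log N)^{-a}$.*

*(b) It is NP-hard under quasi-polynomial time reductions with $\eta=2^{-(\log N)^{0.99}}$.*

Part (a) is due to Dinur and Steurer [14, Corollary 1.4], building on [22]. Part (b) follows from the PCP theorem [5, 6] and parallel repetition [25], with $\lceil(\log N_0)^{100}\rceil$ repetitions of an instance of size $N_0$.

For integers $d\ge1$ and $h\ge2$, set $\lambda=\lceil\log N\rceil$ and
$$
\begin{gathered}
L=21d^3,\qquad q=L2^h,\qquad M=\lambda^{8dq},\\
R=(h+2)q,\qquad \Theta=4d^4R,\qquad D=\Theta+3R+1,\\
n=N^{9D},\qquad \varepsilon=N^{-3^{h-1}},\qquad \Delta=(n/\varepsilon)^{8d^2}.
\end{gathered}
$$
Throughout, $N$ exceeds a suitable absolute constant and
$$M^{d+3}\le N. \tag{2}$$
In particular $q\le\lambda/8$ and $2^{2L}\le N$.

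**Theorem 6.** *There is a randomized algorithm that takes $d$, $h$ and a Label Cover instance satisfying (2), runs in time $\mathrm{poly}(n^d/\varepsilon)$, and outputs a paired sample in $\mathbb Q^n$ whose points have $\mathrm{poly}(n)$ bits. Both polynomials are independent of $d$ and $h$. The sample has the following properties.*

- *YES case: If the value is 1, an intersection of two halfspaces classifies all points correctly, with margins at least $\Delta^{-\Theta-1}$.*
- *NO case: If the value is at most $M^{-d-3}$, then with probability at least $9/10$ every polynomial of degree at most $d$ separates at most an $\varepsilon$ fraction of the pairs.*

**Proof of Theorem 2.** Since $D=O(d^7h2^h)$, there is a constant $h$ with $3^{h-1}\ge18cD$. Then $\varepsilon\le n^{-2c}$, the number $M^{d+3}$ is polylogarithmic in $N$, and $\Delta^{\Theta+1}$ is polynomial in $n$. Apply Theorem 5(a), Theorem 6 and (1). □

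**Proof of Theorem 3.** Take $d=\lfloor\lambda^{1/200}\rfloor$ and $h=\lfloor0.9\log\lambda\rfloor$. Then $\log M^{d+3}=O(\lambda^{0.925}\log\lambda)$, so (2) holds and Theorem 5(b) supplies the required value. We have $\log n=\lambda^{1.935+o(1)}$ and $\log(1/\varepsilon)=\lambda^{1+0.9\log3+o(1)}$. Since
$$1+0.9\log3>2.426>\tfrac54\cdot1.935,$$
for large $N$ we get $\varepsilon\le\ell^{-2}$, and also $d\ge(\log n)^{1/400}$. The reduction takes quasi-polynomial time. Apply (1). □

**Proof of Corollary 4.** In Theorem 6, $b\le n^{O(1)}$ with an absolute exponent. So we can choose $c$ such that the learner's time and inverse advantage are both below $n^c$. Run the learner on the uniform distribution over the sample and compute the accuracy of its output. This distinguishes the cases of Theorem 2. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies NP = RP. The second statement follows from Theorem 3 in the same way. □

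## 3. Reduction

The reduction has four steps. We add auxiliary variables, partition the assignments into cells, build a pair of points from the partition, and fold.

### 3.1. Step 1: Pooled variables

Call the elements of $[M]$ *colors*. Let $K$ be the least integer with $M^K\ge N$, so that $K\le\lambda$ and $M^K\le N^2$.

Create $N^5$ *pooled variables* independently, each with alphabet $[M]^K$. A pooled variable $x$ is specified by $K$ independent pairs $(u_j,\chi_j)$. Here $u_j\in U$ is the endpoint of a random edge, and $\chi_j:\Sigma\to[M]$ is a uniformly random map. The intended label of $x$ is $(\chi_j(z_{u_j}))_{j\le K}$.

Let $Z$ be the set of all assignments to $U$, $V$ and the pooled variables. The following subsets of $Z$ are *forbidden*:

1. $\{z_u=a,\ z_v=b\}$, for an edge $e=(u,v)$, unless $\pi_e(a)=b$;
2. $\{z_{u_j}=a,\ z_x=b\}$, for the $j$th pair of a pooled variable $x$, unless $b_j=\chi_j(a)$.

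Fix a default label for each variable. A *monomial* of degree $r$ is the indicator that $r$ specified variables take specified non-default labels. The monomials form a basis of the real functions on $Z$. Let $\mathcal P_r$ be the span of those of degree at most $r$. It contains every function of $r$ variables, and $\mathcal P_r\mathcal P_{r'}\subseteq\mathcal P_{r+r'}$. Also $\dim\mathcal P_D\le(N^7+N^2+1)^D\le N^{8D}$.

We identify a function with its coefficient vector. By Möbius inversion, the coefficient of a monomial of degree $r$ is a signed sum of $2^r$ values of the function. This lets us compute coefficients. Since $2^DN^{8D}\le n$, it also gives the following.

**Fact 7.** *Let $r\le D$, and let $\varphi\in\mathcal P_r$ satisfy $|\varphi|\le1$. Its coefficient vector has $\ell_1$-norm at most $n$. Hence for any linear functional $\Phi$ on $\mathcal P_r$, some monomial $\mu$ of degree at most $r$ has $|\Phi(\mu)|\ge|\Phi(\varphi)|/n$.*

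### 3.2. Step 2: Cells and their scales

A *random tree of height $s$* is a complete 4-ary tree of height $s$ with the following independent choices at its leaves. Each leaf $\nu$ receives a uniformly random pooled variable $x_\nu$ and a uniformly random *table* $[M]^K\to\{\pm1\}$. On input $z\in Z$, the leaf outputs the entry of its table at $z_{x_\nu}$. Each internal node applies $S$ to its children. The tree computes a $\pm1$-valued function in $\mathcal P_{2^s}$.

Draw independent random trees $f_1,\dots,f_L$ of height $h$. A *cell* is a vector $\mathbf c\in\{\pm1\}^L$. Its indicator is
$$1_{\mathbf c}=\prod_{t\le L}\frac{1+\mathbf c_tf_t}{2}\in\mathcal P_q\subseteq\mathcal P_R.$$
For $I\subseteq[L]$ and $\mathbf p\in\{\pm1\}^I$, define $1_{\mathbf p}$ by the same product over $I$.

Let $G$ be the set of fractions in $[0,1]$ with denominator at most $d$. Then $|G|\le4^d$. For $g=i/(i+j)$ in lowest terms, define
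$$\alpha_g=\lfloor\Theta(1-g)^2\rfloor,\qquad \beta_g=\lfloor\Theta g^2\rfloor,\qquad
(\sigma_g,\tau_g)=\begin{cases}(-1,+1)& i\text{ even},\\(+1,-1)& j\text{ even},\\(-1,-1)& i,j\text{ odd}.\end{cases}$$

**Lemma 8.** *Let $i,j\ge0$ be integers with $1\le i+j\le d$, and let $g=i/(i+j)$. Then $\sigma_g^i\tau_g^j=1$, and every other $g'\in G$ satisfies*
$$i\alpha_{g'}+j\beta_{g'}\ \ge\ i\alpha_g+j\beta_g+2dR+1.$$

**Proof.** The first claim holds for coprime $i,j$ by definition, and hence for their multiples. For the second, use the identity
$$i(1-y)^2+jy^2=(i+j)\big((y-g)^2+g(1-g)\big)$$
and the bound $|g'-g|\ge1/((i+j)d)$. Before rounding, the difference is at least $\Theta d^{-3}=4dR$. Rounding costs at most $d$. □

We assign fractions to cells by a uniformly random map $\Gamma:\{\pm1\}^L\to G$, chosen once for the whole reduction. We need the following property of $\Gamma$.

A *request* consists of a set $I\subseteq[L]$ with $|I|<d$, *prefixes* $\mathbf p_1,\dots,\mathbf p_k\in\{\pm1\}^I$ with $1\le k\le d$, and *targets* $g_1,\dots,g_k\in G$. Equal prefixes must have equal targets. Vectors $y_t\in\{\pm1\}^k$, one for each $t\notin I$, *meet* the request if
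$$\Gamma\big(\mathbf p_i,(y_t(i))_{t\notin I}\big)=g_i\qquad\text{for all }i\le k.$$

**Lemma 9.** *With probability at least $0.99$, the following holds for every request. Suppose two options $y_t^0,y_t^1\in\{\pm1\}^k$ are given for each $t\notin I$, and that for each $i\le k$ they differ in coordinate $i$ for at least $20d^2$ values of $t$. Then some choice of one option for each $t$ meets the request.*

The proof is in Section 5.

### 3.3. Step 3: A pair of points

We work in $\mathcal P_D\times\mathcal P_D$ and call its two components *sides*. Define the following indexed family of *generators*, each with an exponent and a sign. Here $\mathbf c$ ranges over cells and $\mu$ over monomials.

| Generator $v$ | Range of $\mu$ | Exponent $e(v)$ | $\operatorname{sgn}(v)$ |
|---|---|---|---|
| $(1_{\mathbf c}\mu,\,0)$ | $\deg\mu\le D-R$ | $\alpha_{\Gamma(\mathbf c)}+\deg\mu$ | $\sigma_{\Gamma(\mathbf c)}$ |
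| $(0,\,1_{\mathbf c}\mu)$ | $\deg\mu\le D-R$ | $\beta_{\Gamma(\mathbf c)}+\deg\mu$ | $\tau_{\Gamma(\mathbf c)}$ |
| $(\mu,0)$ and $(0,\mu)$ | $\deg\mu\le D$ | $\Theta+1$ | $+1$ |

The first two rows are *cell generators*, and the last row gives the *flat generators*. There are at most $2N^{8D}(2^L+1)<n$ generators.

Put $\theta=\varepsilon/n$. Draw independent numbers $\xi_v$ uniformly from $\Xi=\{1+i\theta: i=0,\dots,1/\theta-1\}$, and set
$$X^+=\sum_v\xi_v\,\Delta^{-e(v)}\,v,\qquad X^-=\sum_v\operatorname{sgn}(v)\,\xi_v\,\Delta^{-e(v)}\,v.$$

### 3.4. Step 4: Folding and the final sample

Let $H\subseteq\mathcal P_D$ be the span of the functions $1_F\mu$, where $F$ is forbidden and $\deg\mu\le D-2$. This is the usual degree $D$ linearization of the constraints. Let $\Pi$ be the orthogonal projection onto $(H\times H)^\perp$.

Keeping the pooled variables and $\Gamma$ fixed, generate $(n^d/\varepsilon)^3$ independent pairs, each with fresh trees and fresh $\xi$. Output the pairs $(\Pi X^+,\Pi X^-)$, padded with zeros to dimension $n$.

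The space $H$ is spanned by $\mathrm{poly}(n)$ integer vectors with entries of magnitude at most $n$. Thus $\Pi$ is a rational matrix computable in time $\mathrm{poly}(n)$. Also $D\log\Delta\le(\log n)^{O(1)}$. The bounds on time and bit length in Theorem 6 follow.

## 4. Analysis

### 4.1. YES case

Extend a satisfying labeling by the intended labels of the pooled variables. The resulting assignment $z^*$ lies in no forbidden set. Let $w_1,w_2$ be the 0/1 vectors that represent evaluation at $z^*$ on the two sides. They are orthogonal to $H\times H$, so applying $\Pi$ does not change inner products with them.

Let $\mathbf c$ be the cell containing $z^*$, and let $g=\Gamma(\mathbf c)$. Generators of other cells vanish at $z^*$. In $\langle w_1,X^\pm\rangle$, the generator $(1_{\mathbf c},0)$ contributes at least $\Delta^{-\alpha_g}$ in absolute value. All the others together contribute at most
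$$2n\Delta^{-\alpha_g-1}\le\tfrac12\Delta^{-\alpha_g}.$$
The same holds for $w_2$ with $\beta_g$.

The two inner products therefore have signs $(+1,+1)$ at $X^+$, and signs $(\sigma_g,\tau_g)\ne(+1,+1)$ at $X^-$. So the intersection of $\{\langle w_1,X\rangle\ge0\}$ and $\{\langle w_2,X\rangle\ge0\}$ classifies every point correctly.

Each inner product has magnitude at least $\frac12\Delta^{-\Theta}$. Since $\|w_i\|\le\sqrt n$ and $\|\Pi X^\pm\|\le2n^2$, the margins are at least $\Delta^{-\Theta-1}$.

### 4.2. NO case

Assume that the value is at most $M^{-d-3}$. We first study multilinear forms that respect the constraints, and then apply the results to a polynomial.

Let $1\le k\le d$. A $k$-linear form $\Lambda$ on $\mathcal P_R$ is *consistent* if it vanishes whenever some argument is $1_F\varphi$, with $F$ forbidden and $\varphi\in\mathcal P_{R-2}$.

A *box* is a tuple $B=(B_1,\dots,B_k)$ of subsets of $Z$, called its *factors*. Its degree is the least $r$ such that all $1_{B_i}$ lie in $\mathcal P_r$. For a box of degree at most $R$, write $\Lambda(B)=\Lambda(1_{B_1},\dots,1_{B_k})$. Put $\rho=N^{-2d}$. When $\deg B+r\le R$, we call $B'$ an *$r$-refinement* of $B$ if
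$$B_i'\subseteq B_i\ \text{ for all }i,\qquad \deg B'\le\deg B+r,\qquad |\Lambda(B')|\ge\rho^r|\Lambda(B)|.$$
The parameters $r$ add when refinements are composed.

Given a tree of height $s$, split every factor of $B$ according to the output of the tree. This gives $2^k$ boxes whose values sum to $\Lambda(B)$. The one of largest absolute value is a $2^s$-refinement, and the tree is constant on each of its factors. We call this operation *freezing* the tree. Ties here and below are broken by a fixed rule.

The next lemma, proved in Section 6, is the only place where we use the value of the instance.

**Lemma 10.** *With probability at least $0.99$ over Step 1, the following holds for every consistent $\Lambda$, every box $B$ with $\deg B\le R-2$ and $\Lambda(B)\ne0$, and every color $\kappa$. For all but a $2/N$ fraction of the pooled variables $x$, there are an index $j\le K$ and a 2-refinement of $B$, on each factor of which the label of $x$ is constant and has $j$th coordinate $\kappa$.*

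From now on, fix pooled variables and a map $\Gamma$ for which the conclusions of Lemmas 9 and 10 hold.

**Definition 3.** A *marked set* is a set $T$ of leaves together with an index $j(\nu)\le K$ for each $\nu\in T$. Let $B$ be a box with nonempty factors. The pair $(T,B)$ is a *$(\kappa,i)$-switch* for a tree if:

1. for each $\nu\in T$, the label of $x_\nu$ is constant on each factor of $B$ and has $j(\nu)$th coordinate $\kappa$;
2. however the tables at $T$ are replaced, the output of the tree is constant on each factor of $B$;
3. both outputs on $B_i$ can be obtained by such replacements.

Being a switch does not depend on the actual tables at $T$. The property also persists if the factors are replaced by nonempty subsets.

Put $r_s=(s+2)2^s$, so that $r_{s+1}=2r_s+2^{s+1}$ and $R=Lr_h$. Given $\Lambda$, $\kappa$ and $i$, say that a tree of height $s$ *succeeds over $B$* if it has a $(\kappa,i)$-switch $(T,B')$ in which $|T|\le2^s$ and $B'$ is an $r_s$-refinement of $B$. The next lemma is the amplification step.

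**Lemma 11.** *Let $\Lambda$ be consistent, $\Lambda(B)\ne0$ and $\deg B+r_s\le R$. For any $\kappa$ and $i$, a random tree of height $s$ fails over $B$ with probability at most $(5/N)^{3^s}$.*

**Proof.** Fix $\Lambda$, $\kappa$ and $i$, and let $p_s$ be the largest failure probability over all such $B$. Lemma 10 gives $p_0\le2/N$. We show that $p_{s+1}\le6p_s^3$. This gives $\sqrt6\,p_s\le(2\sqrt6/N)^{3^s}$, which implies the lemma.

Let $Y_0,Y_1,Y_0',Y_1'$ be the four independent subtrees of the root, in the order of the arguments of $S$. Each of the following conditions makes the whole tree succeed over $B$.

*(A) For some $a,b\in\{0,1\}$, the tree $Y_a$ succeeds over $B$ with box $B'$, and $Y_b'$ succeeds over $B'$.*

Take the union of the two marked sets. Starting from the box of the second switch, freeze the other two subtrees. The total refinement parameter is $2r_s+2\cdot2^s=r_{s+1}$. Under every replacement of the marked tables, all four subtrees are constant on each factor. On factor $i$, the outputs of $Y_a$ and $Y_b'$ can be set independently. The coefficient of $y_ay_b'$ in $S$ is nonzero, so the root takes both values.

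*(B) Let $B'$ be obtained from $B$ by freezing $Y_0$ and $Y_1$. Put $b=0$ if their outputs on factor $i$ agree, and $b=1$ otherwise. The tree $Y_b'$ succeeds over $B'$.*

On factor $i$, the root equals a fixed sign times $Y_b'$. So it suffices to freeze $Y_{1-b}'$. The total refinement parameter is $r_s+3\cdot2^s\le r_{s+1}$.

Since $S$ is symmetric under exchanging primed and unprimed inputs, the mirror images of (A) and (B) also suffice. For each subtree that succeeds over $B$, fix a switch that depends only on that subtree. If the whole tree fails, one of three cases occurs.

**Case 1.** Both $Y_0$ and $Y_1$ fail over $B$. This has probability at most $p_s^2$. Given these two trees, $b$ and $B'$ in (B) are determined, and $Y_b'$ must fail over $B'$. The total probability is at most $p_s^3$.

**Case 2.** Both $Y_0'$ and $Y_1'$ fail over $B$. By symmetry this contributes at most $p_s^3$.

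**Case 3.** Some $Y_a$ and some $Y_b'$ succeed over $B$. By (A), both $Y_0'$ and $Y_1'$ fail over the box of $Y_a$. Given $Y_a$, this has probability at most $p_s^2$. By the mirror image of (A), $Y_{1-a}$ fails over the box of $Y_b'$. Given the other three trees, this has probability at most $p_s$. Summing over $(a,b)$ gives at most $4p_s^3$. □

Next we use many colors to pass from tables that could meet a request to the tables actually drawn.

**Lemma 12.** *Fix a request and a consistent $k$-linear form $\Lambda$ with $\Lambda(1,\dots,1)\ne0$. With probability at least $1-\varepsilon/(4N)$ over the trees $f_t$, $t\notin I$, there is an $R$-refinement $B$ of $(Z,\dots,Z)$ with the following property. Each of these trees has a constant value $y_t(i)$ on each factor $B_i$, and the vectors $y_t$ meet the request.*

**Proof.** Assign an index $i(t)\le k$ to each $t\notin I$ so that every index is used at least $20d^2$ times. This is possible because $L-|I|\ge20d^3$.

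Let $T$ be a marked set of at most $q$ leaves of these trees. Say that $T$ *controls* a color $\kappa$ if there is an $R$-refinement $B$ of $(Z,\dots,Z)$ such that, for every $t\notin I$, the part of $T$ in $f_t$ forms a $(\kappa,i(t))$-switch with $B$.

Fix $\kappa$ and apply Lemma 11 to the trees in turn, each time refining the current box. This shows that $\kappa$ is controlled by some $T$, except with probability $L(5/N)^{3^h}$. By Markov's inequality, at least $M/2$ colors are controlled, except with probability $2L(5/N)^{3^h}$. The number of possible $T$ is at most
$$(L4^hK+1)^q\le\lambda^{3q}.$$
So in this event a single $T$ controls at least $M_0=M/(2\lambda^{3q})$ colors.

Now fix $T$, and condition on everything except the tables at $T$. This determines the colors that $T$ controls and a box for each of them.

For a controlled color $\kappa$, each tree $f_t$ can produce two vectors of outputs on the factors that differ in coordinate $i(t)$. Different trees have separate tables. By Lemma 9, some setting of the tables at $T$ meets the request.

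On the box of $\kappa$, the trees read at most $dq$ entries of these tables. The random tables therefore agree with this setting on all relevant entries with probability at least $2^{-dq}$. A relevant entry at the leaf $\nu$ is indexed by a label whose $j(\nu)$th coordinate is $\kappa$. Different colors thus use disjoint entries, and their events are independent.

If $T$ controls at least $M_0$ colors, the probability that none of them meets the request is at most $\exp(-M_02^{-dq})\le\exp(-\lambda^4)$. Summing over $T$, the total failure probability is at most
$$2L(5/N)^{3^h}+\lambda^{3q}e^{-\lambda^4}\ \le\ N^{1-0.9\cdot3^h}\ \le\ \frac{\varepsilon}{4N}.$$
Here we used $q\le\lambda/8$ and $9\le3^h\le\lambda^2$. □

Now fix a polynomial of degree at most $d$ on $\mathbb R^n$, and let $Q$ be its composition with $\Pi$ and the padding. Write
$$Q(X)=\sum_{r=0}^dQ_r(X,\dots,X),$$
where $Q_r$ is symmetric and $r$-linear. Each $Q_r$ vanishes when one of its arguments lies in $H\times H$. For a tuple $\omega=(v_1,\dots,v_r)$, write $Q[\omega]=Q_r(v_1,\dots,v_r)$. For a tuple of generators, put
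$$e(\omega)=\sum_ie(v_i),\qquad \operatorname{sgn}(\omega)=\prod_i\operatorname{sgn}(v_i),\qquad \mathrm{wt}(\omega)=|Q[\omega]|\,\Delta^{-e(\omega)}.$$
Let $W$ be the largest weight of a tuple of at most $d$ generators, including the empty tuple. It depends on the trees but not on $\xi$.

**Lemma 13.** *With probability at least $1-\varepsilon/4$ over the trees, every tuple of sign $-1$ has weight at most $\Delta^{-1/2}W$.*

**Proof.** A *shape* consists of:

- a set $I\subseteq[L]$ with $|I|<d$;
- a length $r\le d$, and a side for each of the $r$ positions;
- a nonempty set $J$ of positions, with a prefix $\mathbf p_i\in\{\pm1\}^I$ for each $i\in J$.

There are at most $2^L\,d\,2^{d(d+1)}\le2^{2L}\le N$ shapes.

A shape defines a request: a prefix that occurs $a$ times on the first side and $b$ times on the second gets the target $a/(a+b)$. Let $g_i$ be the target of position $i\in J$. Let $e_0$ be the sum of $\alpha_{g_i}$ over positions of $J$ on the first side, of $\beta_{g_i}$ over positions of $J$ on the second side, and of $\Theta+1$ over positions outside $J$.

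A *seed* for the shape is a tuple $\zeta$ with entries on the prescribed sides. Outside $J$ the entries are monomials of degree at most $D$. At $i\in J$ the entry is $1_{\mathbf p_i}\mu_i$, for a monomial with $\deg\mu_i\le\Theta+R+1$. The *score* of the seed is
$$|Q[\zeta]|\,\Delta^{-\sum_{i\in J}\deg\mu_i}.$$
Let $A$ be the largest score. We claim that, except with probability $\varepsilon/(4N)$,
$$W\ \ge\ n^{-d}\rho^R\,\Delta^{-e_0-dR}\,A. \tag{3}$$

To prove this, condition on the trees indexed by $I$. They determine $A$ and a seed $\zeta$ attaining it. We may assume $A>0$. Define $\Lambda((\varphi_i)_{i\in J})$, for $\varphi_i\in\mathcal P_R$, by multiplying the $i$th entry of $\zeta$ by $\varphi_i$ and applying $Q_r$. The products have degree at most $R+(\Theta+R+1)+R=D$. Hence $\Lambda$ is well defined, and it is consistent by the definition of $H$. Also $\Lambda(1,\dots,1)=Q[\zeta]\ne0$.

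The remaining trees are independent of $\Lambda$, so Lemma 12 applies. Let $B$ be the box it provides. For each $i\in J$ there is a cell $\mathbf c_i$ with $\Gamma(\mathbf c_i)=g_i$ and
$$1_{\mathbf p_i}\,\mu_i\,1_{B_i}=1_{\mathbf c_i}\cdot(\mu_i1_{B_i}).$$
The last factor is bounded by 1 and has degree at most $\deg\mu_i+R\le D-R$. Replace these factors by monomials, one at a time, using Fact 7. We obtain a tuple $\omega'$ of generators with
$$|Q[\omega']|\ge n^{-d}\rho^R|Q[\zeta]|,\qquad e(\omega')\le e_0+\sum_{i\in J}\deg\mu_i+dR.$$
This proves (3).

With probability at least $1-\varepsilon/4$, inequality (3) holds for all shapes. Assume that it does, and let $\omega$ have sign $-1$.

**Case 1.** Some cell generator $1_{\mathbf c}\mu$ in $\omega$ has $\deg\mu\ge\Theta+2$. By Fact 7 we can replace it with a flat generator, losing at most a factor $n$ in $|Q[\omega]|$. The exponent drops by at least one. Thus $W\ge(\Delta/n)\,\mathrm{wt}(\omega)\ge\Delta^{1/2}\,\mathrm{wt}(\omega)$.

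**Case 2.** Every cell generator in $\omega$ has $\deg\mu\le\Theta+1$. Let $m$ be the sum of these degrees. At most $d$ distinct cells occur in $\omega$, so some set $I$ of fewer than $d$ coordinates distinguishes them. Restricting the cells to $I$ gives a shape, in which $J$ is the set of positions of the cell generators.

Each entry $1_{\mathbf c}\mu$ is the indicator of its prefix times a 0/1 function of degree at most $\deg\mu+R$. Fact 7 therefore gives a seed showing that
$$A\ \ge\ n^{-d}\,|Q[\omega]|\,\Delta^{-m-dR}. \tag{4}$$

If $\Gamma$ mapped every cell of $\omega$ to the target of its prefix, Lemma 8 would give $\operatorname{sgn}(\omega)=1$. So some cell misses its target. Applying Lemma 8 to each cell of $\omega$ gives
$$e(\omega)\ \ge\ e_0+m+2dR+1. \tag{5}$$
Combining (3), (4) and (5) with $\rho^R\ge n^{-d}$, we obtain
$$W\ \ge\ n^{-3d}\Delta\cdot\mathrm{wt}(\omega)\ \ge\ \Delta^{1/2}\,\mathrm{wt}(\omega).\qquad\square$$

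It remains to exclude cancellation among the large terms. We use a crude discrete analogue of the Carbery–Wright inequality [11], proved in Section 5.

**Lemma 14.** *Let $P$ be a polynomial of degree at most $d$ in at most $n$ independent variables, each uniform on $\Xi$. If some coefficient of $P$ has magnitude at least $W$, then with probability at least $1-2d^2\theta$,*
$$|P|\ \ge\ \tfrac12\,W\,(6n)^{-d}(\theta/4)^{d^2}.$$

Fix trees for which the conclusion of Lemma 13 holds. If $W=0$, then $Q(X^+)=Q(X^-)=0$ and the pair is not separated. Suppose $W>0$.

View $Q(X^+)$ as a polynomial in $\xi$. The coefficient of $\xi_{v_1}\cdots\xi_{v_r}$ is a positive integer multiple of $Q[\omega]\Delta^{-e(\omega)}$, where $\omega=(v_1,\dots,v_r)$. So Lemma 14 applies to $Q(X^+)$.

Only tuples of sign $-1$ contribute to $Q(X^+)-Q(X^-)$. There are at most $n^d$ of them, and each $\xi_v$ is at most 2. Hence
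$$|Q(X^+)-Q(X^-)|\ \le\ 2(2n)^d\Delta^{-1/2}W\ <\ \tfrac12\,W\,(6n)^{-d}(\theta/4)^{d^2},$$
where we used $\Delta^{1/2}=\theta^{-4d^2}$ and $\theta\le1/n$. Whenever the bound of Lemma 14 holds, the two values therefore have the same sign. So each fixed polynomial separates a random pair with probability at most $\varepsilon/4+2d^2\theta\le\varepsilon/2$.

Finally, we pass to all polynomials at once. The set of pairs separated by a polynomial is a symmetric difference of two sets, each from a class of VC dimension at most $(n+1)^d$. These sets form a class of VC dimension $O(n^d)$.

For a class of VC dimension $v$, a sample of size $O(v\varepsilon^{-2}\log(v/\varepsilon))$ estimates the probabilities of all its sets to within $\varepsilon/2$, with probability at least $0.99$ [30]. Our $(n^d/\varepsilon)^3$ pairs suffice. Including Lemmas 9 and 10, the reduction fails with probability at most $0.03$. This proves Theorem 6.

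## 5. Two sampling lemmas

**Proof of Lemma 9.** Fix a request and its options. A choice of options produces $k$ cells. Under a uniformly random choice, each of these cells takes any given value with probability at most $2^{-20d^2}$.

We greedily select choices whose sets of cells are pairwise disjoint. While fewer than $2^{20d^2}/d^2$ have been selected, a random choice hits a previously used cell with probability less than one. So we obtain at least $2^{18d^2}$ such choices.

Within one choice, equal cells have equal prefixes and hence equal targets. The choice therefore meets the request with probability at least $|G|^{-d}\ge2^{-2d^2}$ over $\Gamma$. These events are independent for the selected choices. All of them fail with probability at most $\exp(-2^{16d^2})$.

The number of requests together with options is at most
$$2^L\cdot d\cdot2^{d^2}\cdot4^{d^2}\cdot4^{dL}\ \le\ 2^{67d^4}.$$
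A union bound completes the proof. □

**Proof of Lemma 14.** First consider a univariate polynomial $a\prod_i(\xi-r_i)$ of degree at most $d$, with complex roots $r_i$. Each coefficient has magnitude at most $|a|\prod_i(1+|r_i|)$. At most two points of $\Xi$ lie at distance less than $\theta$ from a given root. At every other point of $\Xi$,
$$|\xi-r_i|\ge\tfrac\theta4\,(1+|r_i|),$$
because $1+|r_i|\le3+|\xi-r_i|$. So, except with probability $2d\theta$, the magnitude of the value is at least $(\theta/4)^d$ times that of the largest coefficient.

For general $P$, choose a monomial $\xi^\omega$ whose coefficient $a_\omega$ maximizes $|a_\omega|(6n)^{\deg\xi^\omega}$. Then $|a_\omega|\ge W(6n)^{-d}$. Fix all variables that do not occur in $\xi^\omega$. This changes its coefficient by at most
$$|a_\omega|\sum_{j\ge1}(2n)^j(6n)^{-j}=\tfrac12|a_\omega|.$$
Now draw the at most $d$ remaining variables one at a time. By the univariate bound, each draw leaves a coefficient of magnitude at least $(\theta/4)^d$ times the previous largest one, except with probability $2d\theta$. □

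## 6. Soundness of the pooled variables

This section proves Lemma 10. Decoding labels from signed weights through projection constraints goes back to Arora, Babai, Stern and Sweedyk [4]. We need a version for tuples of labels.

Put $m=M^{d+1}$. A *plan* consists of a set $U'\subseteq U$ and, for each $u\in U'$, a list of $m$ pairwise disjoint nonempty subsets of $\Sigma$, each of size at most $d$. We require that a random edge have its endpoint in $U'$ with probability at least $1-1/(2M)$. There are at most $(m+1)^{N^2}\le2^{N^3}$ plans.

A pooled variable is *good* for a plan and a color $\kappa$ if, for some $j$, we have $u_j\in U'$ and $\chi_j$ is identically $\kappa$ on one of the sets listed at $u_j$. A single index $j$ fails with probability at most
$$\frac1{2M}+(1-M^{-d})^m\le\frac1M.$$
So a pooled variable is bad with probability at most $M^{-K}\le1/N$. By the Chernoff bound, more than a $2/N$ fraction of the $N^5$ variables are bad with probability at most $e^{-N^4/3}$. A union bound shows that, with probability at least $0.99$, this happens for no plan and no color. Assume so.

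Let $\Lambda$ and $B$ be as in Lemma 10. For $\mathbf a\in\Sigma^k$, let $B[u=\mathbf a]$ be the box with factors $B_i\cap\{z_u=a_i\}$. Call $\mathbf a$ *heavy at $u$* if
$$|\Lambda(B[u=\mathbf a])|\ge\rho\,|\Lambda(B)|.$$
Let $U'$ be the set of vertices of $U$ that have $m$ heavy tuples with pairwise disjoint sets of entries. We claim that these sets of entries form a plan.

For each $v\in V$, choose $\mathbf b(v)\in\Sigma^k$ with $|\Lambda(B[v=\mathbf b(v)])|\ge N^{-d}|\Lambda(B)|$. Let $e=(u,v)$ be an edge. Split $B$ according to the labels of both $u$ and $v$. By consistency, only the parts in which every factor satisfies $e$ can have nonzero value. Therefore
$$\Lambda(B[v=\mathbf b(v)])=\sum_{\mathbf a:\ \pi_e(a_i)=b_i(v)\text{ for all }i}\Lambda(B[u=\mathbf a]).$$
The sum has at most $N^d$ terms, so some tuple that is heavy at $u$ projects to $\mathbf b(v)$.

For $u\notin U'$, take a maximal family of heavy tuples with pairwise disjoint sets of entries, and let $C_u$ be the union of those sets. Then $|C_u|<dm$, and every tuple that is heavy at $u$ has an entry in $C_u$. Label each such non-isolated $u$ by a random element of $C_u$, and each $v$ by a random entry of $\mathbf b(v)$.

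Every edge at a vertex of $U\setminus U'$ is then satisfied with probability at least $1/(d^2m)$. The total probability of these edges is consequently at most
$$d^2m\cdot M^{-d-3}\le\frac1{2M}.$$
This proves the claim.

Finally, let $x$ be good for this plan and for $\kappa$. There are an index $j$ and a tuple $\mathbf a$, heavy at $u_j$, with $\chi_j(a_i)=\kappa$ for all $i$. Split $B[u_j=\mathbf a]$ according to the labels of $x$. There are at most $N^{2d}$ parts, so one part $B'$ satisfies $|\Lambda(B')|\ge\rho^2|\Lambda(B)|$. It is a 2-refinement of $B$.

Since $\Lambda(B')\ne0$, consistency forces the label of $x$ on factor $i$ to have $j$th coordinate $\chi_j(a_i)=\kappa$. This proves Lemma 10. □

## 7. Conclusion

An intersection of two halfspaces is itself a network of two linear thresholds. We have shown that allowing any polynomial number of thresholds, of any constant degree and combined in any way, does not make it learnable in polynomial time unless NP = RP. This holds even when only an inverse polynomial advantage is required.

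The result is not representation independent. It does not cover hypotheses that perform deep real-valued computation before thresholding, such as ReLU networks. Hardness for arbitrary efficiently computable hypotheses remains open. For networks of quadratic thresholds, it would be interesting to narrow the gap between the quasi-polynomial lower bound proved here and the $2^{O(\sqrt n)}$ upper bound of [20].
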